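\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\snr}{\mathsf{S}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{On the Exact SNR Threshold for Stabilizing a Scalar Plant with Bounded Disturbances Using Power-Constrained Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless networked control system (WNCS) sends its control information in codewords of finite length and finite energy. Liu et al.\ derived stability conditions for a scalar plant controlled in this way over an additive white Gaussian noise (AWGN) channel, assuming perfect error detection and using the normal approximation of the error probability. We remove both idealizations. We consider a scalar plant with gain $|a|>1$, bounded disturbances and a perfectly observed state, and a complex AWGN channel with a power constraint on every codeword. The code rate and the receiver are free design choices. For every $\eta>0$, the $\eta$-th moment of the state can be kept bounded at some blocklength if and only if $\ln|a|<C_\eta$, where $C_\eta$ is a closed-form function of the signal-to-noise ratio (SNR). In that case, every blocklength above an explicit value works. Hence Sahai's uncertainty-focusing bound is attained on this channel at every SNR and for every moment. It is attained by a zooming quantizer whose memory is one integer and a finite, though very large, set of states. No feedback channel is needed, because the actuator signals through the plant. For mean-square stability with $a=2.1$, the SNR needed at large blocklengths is $4.3$~dB, whereas the earlier conditions require $10.3$~dB with unlimited memory and $13.7$~dB with a zooming quantizer.
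\end{abstract}

\section{Introduction}
Wireless networked control systems (WNCSs) replace the cable between a controller and an actuator by a radio link, as is increasingly common in industrial automation. The link carries codewords of some length $n$, each with limited energy. A long codeword is more reliable, but an unstable plant drifts further while it is being sent. A designer therefore needs to know at which signal-to-noise ratios (SNRs) and latencies the plant can be stabilized.

Several link models have been studied. The minimum data rate of a noiseless link was found in~\cite{NE}, and links with random rates and packet dropouts were treated in~\cite{Minero}. On an additive white Gaussian noise (AWGN) channel whose power is constrained only on average, linear schemes reach the Shannon capacity~\cite{TSM,Elia}, but the energy of a single transmission is unbounded. For general noisy channels, moment stabilization is governed by the anytime capacity with feedback~\cite{SM}.

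For discrete symmetric channels, Sahai's uncertainty-focusing bound~\cite{Focus} shows that a bounded $\eta$-th moment requires $\eta\ln|a|\le E_0(\eta)$, where $a$ is the plant gain and $E_0$ is Gallager's function. The bound is attained for erasure channels, for channels of positive zero-error capacity, and when a noiseless forward side link is available~\cite{Focus,Fortified}. Its achievability in other cases was left open in~\cite{Fortified}. The general scheme of~\cite{Beat} reaches the smaller exponent $(1/E_0(\eta)+1/E_0(1))^{-1}$, and other schemes for binary channels are given in~\cite{Simsek,Lalitha}. The related problem of sending one message with feedback was studied for Gaussian channels in~\cite{Pinsker,Zig}, and recently for finite channels in~\cite{Recent}.

The closest work to ours is that of Liu, Nair, Li, Nesic, Vucetic and Poor~\cite{Liu}. There, each codeword of length $n$ and rate $R$ is decoded on its own, and every decoding error is detected and reported to the controller. For a zooming quantizer, \cite[Theorem~1]{Liu} requires $n(R-2\log_2|a|)>2$, and gives $\epsilon<1/(1+a^{2n})$ as a sufficient and $\epsilon<1/a^{2n}$ as a necessary condition on the error probability $\epsilon$. With the normal approximation of~\cite{PPV} for $\epsilon$, the condition for mean-square stability at arbitrarily large blocklengths becomes \cite[Propositions~1 and~3]{Liu}
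\begin{equation}\label{eq:old}
k\ln|a|+2\sqrt{\nu\ln|a|}<\ln(1+\snr),\qquad \nu=1-(1+\snr)^{-2}.
\end{equation}
Here $\snr$ is the SNR, $k=1$ for unlimited memory, and $k=2$ for the zooming quantizer.

These conditions do not give the limit of the channel. A Gaussian channel does not allow perfect error detection. The normal approximation is not valid for the exponentially small error probabilities that stability requires. Moreover, a discarded codeword still carries information. We are not aware of published work that determines the true limit under a per-codeword power constraint.

In this paper, we determine it for the plant and the channel of~\cite{Liu}, that is, for a perfectly observed scalar plant with bounded disturbances and a complex AWGN channel. We leave the code rate and the receiver free. Our contributions are as follows.
\begin{itemize}
\item We prove that $\eta$-th moment stabilization is possible at some blocklength if and only if $\ln|a|<C_\eta$, with $C_\eta$ given in~\eqref{eq:C}. Every blocklength above an explicit $n_0$ then works. \emph{Thus the set of stabilizing blocklengths is either empty or unbounded.} Necessity is the Gaussian form of the focusing bound, and the main new result is sufficiency.
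\item We attain this limit with a zooming quantizer. Apart from a finite set of states, it stores only its zoom level. It needs no error detection, no side link and no feedback channel.
\item We show that for $\eta=2$ the new condition is strictly weaker than~\eqref{eq:old} at every SNR. We also close the gap in \cite[Theorem~1]{Liu}: for the scheme considered there, the sufficient condition is necessary.
\end{itemize}
The construction uses very large tables, and we do not optimize the average cost. For one fixed $n$, our necessary and sufficient conditions on $\ln|a|$ differ by $O(1/n)$.

Sec.~II gives the model and Sec.~III the necessary condition. Sec.~IV constructs the zooming quantizer. Sec.~V proves the main theorem and compares it with~\cite{Liu}. Sec.~VI concludes.

Notation: $\E[\cdot]$ is expectation and $\|\cdot\|$ is the Euclidean norm. We use the convention $0^0=1$.

\section{System Model}
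\subsection{Plant}
As in~\cite{Liu}, the plant is
\begin{equation}\label{eq:plant}
x_{t+1}=ax_t+bu_t+w_t,\qquad t=0,1,\dots,
\end{equation}
with real $|a|>1$ and $b\neq0$. The disturbances are independent and identically distributed, with $|w_t|<w_{\max}$. The initial state lies in $(-x_{\max},x_{\max})$. The controller observes every $x_t$ exactly, and one time step equals one complex channel symbol.

\subsection{AWGN Channel from Controller to Actuator}
At time $(k-1)n$, $k\ge1$, the controller chooses a codeword of $n$ complex symbols. We regard it as a vector $c_k\in\mathbb R^{2n}$. By time $kn$, the actuator has received $c_k$ plus a standard Gaussian vector, independent of everything else. Every codeword satisfies
\begin{equation}\label{eq:power}
\|c_k\|^2\le\rho^2\triangleq2n\snr,
\end{equation}
where $\snr>0$. This is the maximal power constraint of~\cite{PPV}. We write $\varphi_c(y)$ for the output density when $c$ is sent.

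\subsection{Encoding and Control}
A codeword may be any measurable function of the states observed so far. The action $u_{kn}$ may be any measurable function of the first $k$ received vectors. As in the practical scheme of~\cite{Liu}, $u_t=0$ when $t$ is not a multiple of $n$. The actuator is never told whether an error has occurred.

\section{Stability Limit of the WNCS without Memory Constraint}
\begin{definition}
Let $\eta>0$. The plant is \emph{$\eta$-stabilizable at blocklength $n$} if some controller and actuator achieve $\limsup_{t\to\infty}\E|x_t|^\eta<\infty$ for every initial state. Mean-square stability is the case $\eta=2$.
\end{definition}

Put $\alpha=1/(1+\eta)$ and, for $z>\alpha\snr$,
\begin{equation}\label{eq:E}
E(z)=\snr-\frac{z-1-\ln z}{\alpha}+\ln\Big(1-\frac{\alpha\snr}{z}\Big).
\end{equation}
The derivative of $E$ has the sign of $\alpha^2\snr-(z-1)(z-\alpha\snr)$. Hence $E$ is maximized at
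\[
\beta=\tfrac12\Big(1+\alpha\snr+\sqrt{(1-\alpha\snr)^2+4\alpha^2\snr}\Big)>\max\{1,\alpha\snr\}.
\]
The equation $(\beta-1)(\beta-\alpha\snr)=\alpha^2\snr$ gives
\begin{equation}\label{eq:ids}
\snr-\frac{\beta-1}{\alpha}=\frac{(1-\alpha)\snr}{\beta},\qquad
1+\frac{\beta-1}{\alpha}=\frac{\beta}{\beta-\alpha\snr}.
\end{equation}
We define
\begin{equation}\label{eq:C}
C_\eta\triangleq\frac{E(\beta)}{\eta}=\ln\beta+\frac{\alpha\snr}{\beta}+\frac1\eta\ln(\beta-\alpha\snr).
\end{equation}
The number $E(\beta)$ is Gallager's function $E_0(\eta)$ of the power-constrained Gaussian channel~\cite[Sec.~7.4]{Gallager}, per complex symbol.

\begin{proposition}\label{prop:conv}
If the plant is $\eta$-stabilizable at some blocklength, then $\ln|a|<C_\eta$. This remains true if each received vector is fed back to the controller and the two ends share randomness.
\end{proposition}
\begin{proof}
See Appendix A.
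\end{proof}

\begin{remark}\label{rem:genie}
Perfect error detection, as assumed in~\cite{Liu}, gives the actuator one extra bit per codeword. Appendix A shows that $\ln|a|<C_\eta+(\ln2)/n$ is then necessary. So this assumption does not move the threshold at large blocklengths.
\end{remark}

\section{Modeling of a WNCS with a Zooming Quantizer}\label{sec:scheme}
A zooming quantizer~\cite{BL} is a fixed quantizer applied to the state divided by a scale $H$. In~\cite{Liu}, the scale is multiplied or divided by a constant after each codeword. In our scheme, one quantized value is sent by several codewords. The actuator then chooses the zoom factor according to how informative the received vectors were.

\subsection{Codebook and Receiver}
The codebook has two tasks. It must separate a few competing hypotheses. It must also carry new data while one codeword $c'$ is reserved to say that earlier data were misunderstood.

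\begin{definition}
A channel $W(y|c)$ with finite input set $\mathcal C$, finite output set $\mathcal Y$ and positive entries is \emph{$\gamma$-good} if the following hold.
\begin{itemize}
\item[(P1)] For every probability vector $(\vartheta_1,\vartheta_2,\vartheta_3)$ with entries at most $1/2$, there are $c_1,c_2,c_3\in\mathcal C$ with $\sum_y\prod_{i}W(y|c_i)^{\vartheta_i}\le\gamma$.
\item[(P2)] For every $c'\in\mathcal C$, every $\tau\in[0,1/2]$ and every $\kappa$ with $\max\{1-\tau,(1+\eta)(1-2\tau)\}\le\kappa\le1+\eta$, there is a distribution $P$ on $\mathcal C$ with
\[
\sum_yW(y|c')^{\tau}\Big(\sum_cP(c)W(y|c)^{(1-\tau)/\kappa}\Big)^{\kappa}\le\gamma .
\]
\end{itemize}
\end{definition}
By repeating inputs in (P1) and taking product distributions in (P2), we see that $r$ uses of a $\gamma$-good channel form a $\gamma^r$-good channel.

\begin{lemma}\label{lem:gauss}
Let $\gamma>\gamma_n\triangleq\exp\{-n\eta C_\eta+(1+\eta)(1+\ln\beta)\}$. There are a finite codebook satisfying~\eqref{eq:power} and a finite quantizer of the received vector that together form a $\gamma$-good channel.
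\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{A Feedback Code That Selects the Zoom Factor}
\begin{lemma}\label{lem:code}
Let $W$ be $\gamma$-good, let $\gamma<\tilde\gamma<1$, and let $p>\eta$. For arbitrarily large $N$, there is a code for $N$ uses of $W$, with output feedback and a shared seed uniform on a finite set, that has the following properties. The encoder sees a real number $\xi$ only through a finite, uniform, saturating quantizer. The decoder outputs an estimate $\hat\xi$ and a factor $L$ that is an integer power of two. For every $\xi\in\mathbb R$,
\begin{equation}\label{eq:code}
\E\Big[L^p+\frac{|\xi-\hat\xi|^{2p}}{L^p}\Big]\le\tilde\gamma^{N}\big(1+|\xi|^{2p}\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}
The left side of~\eqref{eq:code} has the form of the functional introduced by Nair and Evans~\cite{NE} for noiseless links. It penalizes both a large zoom factor and an error that exceeds the zoom factor.

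\subsection{Quantizer and Control Policy}
Suppose that $\ln|a|<C_\eta$ and
\begin{equation}\label{eq:n0}
n>n_0\triangleq\frac{(1+1/\eta)(1+\ln\beta)}{C_\eta-\ln|a|}.
\end{equation}
Then $\gamma_n|a|^{\eta n}<1$. Choose $p>\eta$ and $\gamma>\gamma_n$ with $\gamma|a|^{pn}<1$. Next choose an integer $r$ and a number $\tilde\gamma>\gamma^r$ with $\tilde\gamma|a|^{pn(r+1)}<1$. Apply Lemma~\ref{lem:code} to the $r$-fold product of the channel of Lemma~\ref{lem:gauss}, with $N$ so large that
\begin{equation}\label{eq:theta}
\theta\triangleq4^p|a|^{p\Delta}\tilde\gamma^N<1,\qquad\Delta\triangleq n(r+1)(N+1).
\end{equation}

A \emph{round} consists of $r$ active codewords and one idle codeword. Feedback is obtained by signalling through the plant, an idea of Sahai and Mitter~\cite{SM}. When an active codeword ends at time $t$ and its quantized output has index $i$, the actuator applies $u_t=3w_{\max}i/b$. The controller reads $i$ from $x_{t+1}-ax_t$. Because of the idle codeword, it knows all quantized outputs of a round when the next round starts.

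An \emph{epoch} consists of $N+1$ rounds and lasts $\Delta$ steps. The first round creates the seed. The controller sends a fixed codeword, and the actuator quantizes one received coordinate into equiprobable cells and signals the result. The other $N$ rounds carry the code of Lemma~\ref{lem:code}.

At the start $t_0$ of an epoch, both ends hold a scale $H\ge1$. Initially $H=1$ and $u_0=0$. The controller encodes
\[
\xi=\bar x/H,\qquad \bar x\triangleq x_{t_0}+bu_{t_0}/a .
\]
Let $A$ be the power of two in $[|a|^\Delta,2|a|^\Delta)$. At the end of the epoch, the action and the new scale are
\begin{equation}\label{eq:update}
u_{t_0+\Delta}=-\frac{a^{\Delta+1}}{b}H\hat\xi,\qquad H_+=\max\{1,ALH\}.
\end{equation}
The controller can compute both, since it knows the seed and the quantized outputs. Only the integer $\log_2H$ is carried into the next epoch once the new sample has been quantized. Within an epoch, everything else that is stored takes finitely many values.

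\section{Stability Analysis of the WNCS}
\subsection{Stability Condition}
Define $U=H^p+|\bar x|^{2p}/H^p$, and mark the values at the start of the next epoch by a plus sign. The disturbances and the signalling actions are bounded. Hence their accumulated effect at any time within an epoch is at most a constant $\zeta_{\max}$. By~\eqref{eq:plant} and~\eqref{eq:update},
\[
\bar x_+=a^\Delta H(\xi-\hat\xi)+\zeta,\qquad|\zeta|\le\zeta_{\max}.
\]
We have $H_+\ge1$, $H_+\ge|a|^\Delta LH$ and $H_+^p\le1+(2|a|^\Delta LH)^p$. Therefore
\[
U_+\le1+4^p\zeta_{\max}^{2p}+4^p|a|^{p\Delta}H^p\Big(L^p+\frac{|\xi-\hat\xi|^{2p}}{L^p}\Big).
\]
The channel noise of the epoch is independent of $(\bar x,H)$, so~\eqref{eq:code} and~\eqref{eq:theta} give
\[
\E[U_+\mid\bar x,H]\le\theta U+1+4^p\zeta_{\max}^{2p}.
\]
Thus $\E U$ is bounded over all epochs. Also $|\bar x|^p\le U$, and $|x_t|\le|a|^\Delta|\bar x|+\zeta_{\max}$ for $t_0<t\le t_0+\Delta$. It follows that $\sup_t\E|x_t|^p<\infty$, where $p>\eta$. Together with Proposition~\ref{prop:conv}, this proves our main result.

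\begin{theorem}\label{thm:main}
Consider the WNCS of Sec.~II, with a perfectly observed scalar plant, bounded disturbances and the per-codeword constraint~\eqref{eq:power}. For every $\snr>0$ and $\eta>0$, the following are equivalent.
\begin{enumerate}
\item The plant is $\eta$-stabilizable at some blocklength.
\item The plant is $\eta$-stabilizable at every sufficiently large blocklength.
\item $\ln|a|<C_\eta$.
\end{enumerate}
When they hold, the zooming quantizer of Sec.~\ref{sec:scheme} stabilizes the plant at every $n>n_0$, with $n_0$ given in~\eqref{eq:n0}.
\end{theorem}

\begin{remark}
At blocklength $n$, the supremum of the stabilizable values of $\ln|a|$ is within $(1+1/\eta)(1+\ln\beta)/n$ of $C_\eta$. Unlike the maximal coding rate~\cite{PPV}, it has no correction of order $1/\sqrt n$.
\end{remark}

\subsection{Comparison with Acknowledgment-Driven Schemes}
\begin{corollary}
At every SNR, the set of gains that satisfy~\eqref{eq:old}, with $k=1$ or $k=2$, is strictly contained in the set of gains that satisfy $\ln|a|<C_2$.
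\end{corollary}
\begin{proof}
Taking $z=1+\snr/3$ in~\eqref{eq:E} gives $C_2\ge r_0\triangleq\ln(1+\snr/3)$. Let $d=\ln(1+\snr)-r_0$. Then $d\le2r_0$, because $(1+\snr/3)^3\ge1+\snr$. Also $d\le2\snr/(3+\snr)<2\snr/(1+\snr)\le2\nu$. Hence $d<2\sqrt{\nu r_0}$. So~\eqref{eq:old} already fails at some value of $\ln|a|$ below $r_0$, and it fails at all larger values.
\end{proof}

We next determine the exact condition for the practical scheme of~\cite{Liu}. Its codewords are lost independently with probability $\epsilon<1$. Its range $(-H,H)$ is multiplied by a constant $L>|a|^n$ after a loss, and divided by $L$, down to a floor, after a success. The control signal always lies in the range and is rounded to the midpoint of one of $2^{nR}$ equal cells, with $0$ a cell boundary.

\begin{proposition}
If this scheme is mean-square stable, then $\epsilon<1/(1+L^2)<1/(1+a^{2n})$. Hence the sufficient condition of \cite[Theorem~1]{Liu} is also necessary.
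\end{proposition}
\begin{proof}
Let $H_k$ be the range used for the $k$-th codeword. With probability $1-\epsilon$, independently of $H_k$, this codeword causes an action of magnitude at least $2^{-nR}H_k$. Since $bu_t=x_{t+1}-ax_t-w_t$, stability implies $\limsup_k\E H_k^2<\infty$. The zoom level is a reflected random walk that moves up with probability $\epsilon$. If $\epsilon\ge1/2$, it tends to infinity in probability, which is impossible. Otherwise it converges in law to a geometric distribution with ratio $\epsilon/(1-\epsilon)$. Fatou's lemma then forces $L^2\epsilon/(1-\epsilon)<1$.
\end{proof}

\subsection{Numerical Results}
The table gives the SNR above which each condition allows mean-square stabilization at arbitrarily large blocklengths, for the two plants used in~\cite{Liu}.
\begin{center}
\begin{tabular}{c|c|c|c}
$a$ & \eqref{eq:old}, zooming quantizer & \eqref{eq:old}, unlimited memory & Theorem~\ref{thm:main}\\\hline
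$1.01$ & $-9.4$ dB & $-10.2$ dB & $-15.2$ dB\\
$2.1$ & $13.7$ dB & $10.3$ dB & $4.3$ dB
\end{tabular}
\end{center}
For $a=2.1$ at $10$~dB, the stability region of~\cite{Liu} contains only finitely many blocklengths. In this case $C_2\approx1.759$ and $n_0\approx3.42$, so Theorem~\ref{thm:main} gives stability for every $n\ge4$.

\section{Conclusions}
We have found the exact condition under which a perfectly observed scalar plant with bounded disturbances can be stabilized, at some blocklength, by power-constrained codewords on a complex AWGN channel. The condition is in closed form for every moment, and a zooming quantizer attains it at all large blocklengths. Open questions include the exact threshold at one fixed blocklength, schemes with tables of moderate size, the minimum average cost, and vector plants under the same power constraint.

\section*{Appendix A: Proof of Proposition~\ref{prop:conv}}
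The argument is a continuous form of Ar{\i}kan's guessing bound~\cite{Arikan}. Define
\[
\Gamma_n=\min_P\int\Big(\int\varphi_c(y)^\alpha\,dP(c)\Big)^{1/\alpha}dy,
\]
where $P$ ranges over distributions on the ball $\|c\|\le\rho$. The minimum exists by weak compactness and dominated convergence.

We first bound $\Gamma_n$. Let $Q$ be the centered Gaussian density on $\mathbb R^{2n}$ with variance $\varsigma=\beta/(\beta-\alpha\snr)>1$ per coordinate. By~\eqref{eq:ids}, $\alpha\varsigma+1-\alpha=\beta$, and for $\|c\|\le\rho$,
\[
\int\varphi_c^\alpha Q^{1-\alpha}dy=\varsigma^{n\alpha}\beta^{-n}\exp\Big(-\frac{\alpha(1-\alpha)\|c\|^2}{2\beta}\Big)\ge e^{-n\alpha E(\beta)}.
\]
Averaging over the minimizing $P$ and applying H\"older's inequality gives $\Gamma_n\ge e^{-nE(\beta)}$. Equality would require $\int\varphi_c^\alpha dP$ to be proportional to $Q^\alpha$. This is impossible, because the former decays faster as $\|y\|\to\infty$. Hence
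\begin{equation}\label{eq:strict}
\Gamma_n>e^{-n\eta C_\eta}.
\end{equation}

Now suppose that the plant is stabilized. There are a set of initial states of positive measure and a finite constant that bounds $\E|x_t|^\eta$ on this set from some common time on. Let $x_0$ be uniform on this set. Let $\mathcal F_k$ be generated by all disturbances, all randomness used by the two ends, and the first $k$ received vectors. Then $x_{kn}=a^{kn}(x_0-\hat x_k)$ for some $\mathcal F_k$-measurable $\hat x_k$. So $\E|x_0-\hat x_k|^\eta=O(|a|^{-\eta nk})$.

Let $f_k$ be the density of $x_0$ given $\mathcal F_k$, and let $\|f\|_\alpha=(\int f^\alpha)^{1/\alpha}$. Given $\mathcal F_k$, the next codeword is a function $c(x_0)$. Bayes' rule gives
\begin{equation}\label{eq:grow}
\E\big[\|f_{k+1}\|_\alpha\mid\mathcal F_k\big]=\int\Big(\int f_k(x)^\alpha\varphi_{c(x)}(y)^\alpha dx\Big)^{1/\alpha}dy\ge\Gamma_n\|f_k\|_\alpha .
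\end{equation}
On the other hand, let $\phi(x)=|x-\hat x_k|+|a|^{-nk}$. Since $\eta\alpha=1-\alpha$, H\"older's inequality gives
\[
\|f_k\|_\alpha\le\Big(\int f_k\phi^\eta\,dx\Big)\Big(\int_{-x_{\max}}^{x_{\max}}\frac{dx}{\phi(x)}\Big)^{\eta}.
\]
The last integral is $O(k)$, uniformly in $\hat x_k$. Thus $\Gamma_n^k\|f_0\|_\alpha=O(k^\eta|a|^{-\eta nk})$, and so $\Gamma_n|a|^{\eta n}\le1$. With~\eqref{eq:strict}, this gives $\ln|a|<C_\eta$.

For Remark~\ref{rem:genie}, the extra bit splits the inner integral in~\eqref{eq:grow} into two parts $m_0$ and $m_1$. Since $m_0^{1+\eta}+m_1^{1+\eta}\ge2^{-\eta}(m_0+m_1)^{1+\eta}$, the same proof applies with $2^{-\eta}\Gamma_n$ in place of $\Gamma_n$.\hfill$\square$

\section*{Appendix B: Proof of Lemma~\ref{lem:gauss}}
We first verify (P1) and (P2), with $\gamma_n$ in place of $\gamma$, for the unquantized channel with inputs on the sphere $\|c\|=\rho$. On this sphere,
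\[
\varphi_c(y)=e^{-n\snr}\varphi_0(y)e^{\langle c,y\rangle}.
\]
Put $b_n=n(\beta-1-\ln\beta)+1+\ln\beta>0$. By~\eqref{eq:E},
\begin{equation}\label{eq:gn}
\gamma_n=e^{-n\snr}\,e^{b_n/\alpha}\,(1-\alpha\snr/\beta)^{-n}\ge e^{-n\snr}.
\end{equation}

\emph{Property (P1).} The numbers $\vartheta_i$ are the sides of a possibly degenerate triangle. Since $2n\ge2$, there are $c_1,c_2,c_3$ on the sphere with $\sum_i\vartheta_ic_i=0$. Then $\int\prod_i\varphi_{c_i}^{\vartheta_i}dy=e^{-n\snr}\le\gamma_n$.

\emph{A spherical average.} Let $\Theta$ be uniform on the unit sphere of $\mathbb R^{2n-1}$, and let $f(x)=\ln\E e^{x\Theta_1}$. We claim that
\begin{equation}\label{eq:mgf}
f(x)\le\frac{x^2}{4n\beta}+b_n,\qquad x\ge0.
\end{equation}
The function $y\mapsto\E e^{\langle\Theta,y\rangle}$ equals its own Laplacian. Hence $f''+f'^2+2(n-1)f'/x=1$. Since $f''\ge0$, we obtain
\[
f'(x)\le x/\mu(x),\qquad\mu(x)=n-1+\sqrt{(n-1)^2+x^2},
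\]
which is a bound of Amos~\cite{Amos} on ratios of Bessel functions. Now consider
\[
\inf_{\mu>0}\Big\{\frac{x^2}{2\mu}+\frac\mu2-(n-1)-(n-1)\ln\frac{\mu}{2(n-1)}\Big\},
\]
where the last term is absent if $n=1$. This function vanishes at $x=0$. For $x>0$, its minimizer is $\mu(x)$ and its derivative is $x/\mu(x)$. So it dominates $f$, and the choice $\mu=2n\beta$ gives~\eqref{eq:mgf}.

\emph{Property (P2).} As in codes with an alarm message~\cite{Red}, we shift the data codewords away from $c'$. Let $\Theta$ be uniform on the unit sphere of the hyperplane orthogonal to $c'$, and let $P$ be the law of
\[
c=-\frac{\tau}{1-\tau}\,c'+\frac{\sqrt{1-2\tau}}{1-\tau}\,\rho\,\Theta .
\]
Then $\|c\|=\rho$. In the integrand of (P2), the components along $c'$ cancel exactly. With $y^\perp$ the projection of $y$ on the hyperplane, the integral equals
\[
e^{-n\snr}\int\varphi_0(y)\exp\Big\{\kappa f\Big(\frac{\sqrt{1-2\tau}}{\kappa}\,\rho\,\|y^\perp\|\Big)\Big\}dy .
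\]
We have $(1-2\tau)/\kappa\le\alpha$ and $\kappa\le1/\alpha$. By~\eqref{eq:mgf}, the exponent in braces is at most $\alpha\snr\|y^\perp\|^2/(2\beta)+b_n/\alpha$. The Gaussian integral over $y^\perp$ is $(1-\alpha\snr/\beta)^{-(2n-1)/2}$. By~\eqref{eq:gn}, the total is at most $\gamma_n$.

\emph{Quantization.} Fix $\varepsilon>0$. Choose a ball that contains the output with probability at least $1-\varepsilon$ under every input on the sphere. Its complement is one output cell. On the ball, $\ln\varphi_c(y)$ is uniformly continuous in $(c,y)$. So there are a finite subset $\mathcal C$ of the sphere, a rounding map $c\mapsto[c]\in\mathcal C$, and a finite partition of the ball into cells $\mathcal B$ of positive volume, such that
\[
W(\mathcal B\mid[c])\le(1+\varepsilon)\operatorname{vol}(\mathcal B)\,\varphi_c(y)\qquad\text{for all }y\in\mathcal B .
\]
We take $[c]=c$ on $\mathcal C$. The summands in (P1) and (P2) are increasing and homogeneous of degree one in the likelihoods. After rounding the inputs found above, each sum is therefore at most $(1+\varepsilon)\gamma_n+\varepsilon$. This is below $\gamma$ for small $\varepsilon$.\hfill$\square$

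\section*{Appendix C: Proof of Lemma~\ref{lem:code}}
The code keeps posterior weights on the quantizer cells, as in~\cite{Horstein,Zig}, and assigns inputs so that a potential function of these weights contracts.

Let $\omega>0$ be the smallest entry of $W$, and let $\ell$ be a large integer. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\ell\to\infty$, with constants that depend only on $W,\gamma,\eta,p$. A \emph{frame} consists of $\ell$ channel uses. A \emph{strategy} chooses each input of a frame as a function of the earlier outputs of that frame. Its likelihood at any $\by\in\mathcal Y^\ell$ lies in $[\omega^\ell,1]$.

\subsection*{1) Three reference strategies}
\begin{lemma}\label{lem:three}
There are three strategies, with likelihoods $W_1,W_2,W_3$, such that $\Xi\triangleq\max_{i\ne k}\sqrt{W_iW_k}$ satisfies $\sum_{\by}\Xi\le e^{O(\sqrt\ell)}\gamma^\ell$.
\end{lemma}
\begin{proof}
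Let $\delta=\ell^{-1/2}$. Using the likelihoods of the outputs so far, put $\Lambda=(\sum_{i<k}(W_iW_k)^{\delta/2})^{1/\delta}$. Let $\pi$ be the distribution on the three pairs that is proportional to $(W_iW_k)^{\delta/2}$. Let $\vartheta_i$ be half the probability that the pair contains $i$. Then $\vartheta_i\le1/2$ and $\sum_i\vartheta_i=1$, so we can choose the next inputs by (P1).

Hoeffding's lemma states that $\ln\E e^{\delta X}\le\delta\E X+\delta^2d^2/8$ when $X$ lies in an interval of length $d$. Apply it to $X=\ln\sqrt{W(y|c_i)W(y|c_k)}$ under $\pi$. It shows that the output $y$ multiplies $\Lambda$ by at most $e^{\delta(\ln\omega)^2/8}\prod_iW(y|c_i)^{\vartheta_i}$. These factors sum over $y$ to at most $e^{O(\delta)}\gamma$. Initially $\Lambda=3^{1/\delta}$, and at the end $\Lambda\ge\Xi$.
\end{proof}

\subsection*{2) The potential}
Set
\[
B=e^{\ell^3},\quad D=e^{\ell^4},\quad\Phi=e^{\ell^6},\quad K=3^{\ell^7},\quad T=\ell^7,\quad
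g=\big\lceil(|\mathcal C|^{|\mathcal C|}/\omega)^\ell\big\rceil,\quad I=\lceil\log_2(Tg)\rceil .
\]
Then $Tg=e^{O(\ell)}$ and $I=O(\ell)$. For large $\ell$ we have $D^{I+2}\le\Phi$ and, since $p>\eta$, $\Phi K^{\eta-p}\le B^{-2}$.

We use the smoothed maximum
\[
\psi(z,z')=\max_{0\le\lambda\le1}e^{\ell^2\lambda(1-\lambda)}z^{1-\lambda}z'^{\lambda},\qquad z>0,\ z'\ge0.
\]
It is nondecreasing and homogeneous of degree one, and
\begin{equation}\label{eq:psi1}
\max\{z,z'\}\le\psi(z,z')\le\min\big\{\max\{z,e^{\ell^2}z'\},\ \max\{e^{\ell^2}z,z'\}\big\}.
\end{equation}
If $\lambda$ is the maximizer at $(z,z')$, then for all real $d,d'$,
\begin{equation}\label{eq:psi2}
\psi(ze^d,z'e^{d'})\le\psi(z,z')\exp\Big\{(1-\lambda)d+\lambda d'+\frac{(d-d')^2}{4\ell^2}\Big\}.
\end{equation}
Indeed, the logarithm of the maximand is a concave quadratic, so at any $\lambda'\in[0,1]$ it is below its maximum by at least $\ell^2(\lambda'-\lambda)^2$. Completing the square gives~\eqref{eq:psi2}. The case $z'=0$ is trivial.

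Consider the tree of intervals with root $s_0=[-K^T/2,K^T/2)$, in which each node is split into $K$ equal children, down to leaves of length $K^{-T}$. The leaves are the quantizer cells. Write $|s|$ for the length of a node $s$.

Let $q$ give a positive mass to each leaf, and let $h$ be an integer with $g\le h\le(T+1)g$. For an internal node $s$, let $q_1\ge q_2\ge\dots\ge q_K$ be the masses of its children. The index is called the \emph{rank} of the child. Define
\begin{align*}
A_i&=D^{i+1}q_{2^i+1}\quad(0\le i\le I),&
z_i&=\Phi\,i^{1+\eta}q_{h+i}\quad(1\le i\le K-h),\\
Z(s)&=\max\{\max_iA_i,\ \max_iz_i\},&
\Omega(s)&=\max_{s'\supsetneq s}|s'|^p\sqrt{Z(s')},
\end{align*}
with $\Omega(s_0)=0$. The \emph{terms} of $s$ are
\[
\Pi(s)=|s|^p\sqrt{q_1Z(s)},\qquad
F_i=\psi\big(|s|^pz_i,\ \sqrt{iq_{h+i}}\,\Omega(s)\big),\qquad
G_i=\psi\big(|s|^pz_i,\ |s|^p\sqrt{q_1z_i}\big).
\]
The potential $V_h(q)$ is the largest term of any internal node. Informally, $\Pi$ measures the risk of confusing the heaviest child with a sibling, and $z_i$ measures how widely the mass is spread. The terms $F_i$ and $G_i$ interpolate between these two kinds of uncertainty. All these quantities are nondecreasing in $q$ and nonincreasing in $h$.

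We have $q(s)-q_1\le hq_2+\sum_iq_{h+i}$, and both $q_2$ and $iq_{h+i}$ are at most $q(s)-q_1$. Hence
\begin{equation}\label{eq:Z}
\sqrt D\,\big(q(s)-q_1\big)\le Z(s)\le\Phi K^\eta\big(q(s)-q_1\big).
\end{equation}
Also $q(s)\le q_1(s')$ for $s'\supsetneq s$, so
\begin{equation}\label{eq:Om}
\sqrt{q(s)}\,\Omega(s)\le\max_{s'\supsetneq s}\Pi(s').
\end{equation}
By~\eqref{eq:psi1} and~\eqref{eq:Om},
\begin{equation}\label{eq:terms}
\text{every term of $s$ is at most }\max\Big\{e^{\ell^2}|s|^pZ(s),\ \max_{s'\supseteq s}\Pi(s')\Big\}.
\end{equation}

\emph{The active node.} Put
\begin{equation}\label{eq:v}
v=V_h(q)+K^{p(1-T)}q(s_0).
\end{equation}
Let $s_{i+1}$ be a heaviest child of $s_i$. Let $j$ be the first index with $|s_j|^pq_1(s_j)\le Bv$. We call $s_*=s_j$ the active node. It is internal, because of the second summand in~\eqref{eq:v}.

For $i<j$ we have $|s_i|^pq_1(s_i)\ge K^{p(j-1-i)}Bv$ and $\Pi(s_i)\le v$. Hence
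\begin{equation}\label{eq:path}
\sqrt{Z(s_i)/q_1(s_i)}\le K^{-p(j-1-i)}/B,\qquad|s_i|^pZ(s_i)\le v/B .
\end{equation}
By~\eqref{eq:Z}, $q(s_i)\le(1+K^{-p(j-1-i)}/B)\,q(s_{i+1})$. Multiplying over $i<j$ gives
\begin{equation}\label{eq:mass}
q(s_0)\le(1+2/B)\,q(s_*).
\end{equation}

\subsection*{3) Contraction in one frame}
\begin{lemma}\label{lem:frame}
Let $g\le h\le Tg$. One can assign a strategy to each leaf so that
\[
\sum_{\by}V_{h+g}(q')\le e^{o(\ell)}\gamma^\ell v .
\]
Here $q'$ is obtained by multiplying the mass of each leaf by the likelihood of its strategy at $\by$.
\end{lemma}
\begin{proof}
A prime on $q_i,A_i,Z,\Omega,\Pi,F_i,G_i$ means that the quantity is computed from $q'$ and $h+g$. No such quantity exceeds its unprimed value. Call a quantity \emph{negligible} if it is at most $(\gamma/|\mathcal Y|)^\ell v$. Its sum over $\by$ is then at most $\gamma^\ell v$. Anything of size $e^{O(\ell^2)}v/B$ is negligible.

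\emph{Step 1: nodes other than $s_*$.} All leaves outside $s_*$ use strategy~1. For $i<j$, this applies to all children of $s_i$ except the first. Hence $Z'(s_i)\le W_1Z(s_i)$, and
\begin{equation}\label{eq:Omp}
\Omega'(s_*)\le\sqrt{W_1}\,\Omega(s_*).
\end{equation}
By~\eqref{eq:mass} and $2/B\le\omega^\ell$, we have $q'(s_0)\le2q'(s_*)$. So $\Pi'(s_i)\le\sqrt{2q'(s_*)}\,\Omega'(s_*)$ for $i<j$.

Any internal node $s\notin\{s_0,\dots,s_j\}$ is contained in a child of some $s_i$, where either $i=j$ or that child is not the first. In the first case $|s_i|^pq(s)\le Bv$ by the choice of $j$. In the second case $|s_i|^pq(s)\le|s_i|^pq_2(s_i)\le\Pi(s_i)\le v$. By~\eqref{eq:Z}, both $|s|^pZ(s)$ and $\Pi(s)$ are then at most $\Phi K^{\eta-p}Bv\le v/B$.

In view of~\eqref{eq:terms} and~\eqref{eq:path}, it remains to bound
\begin{equation}\label{eq:todo}
\sqrt{q'(s_*)}\,\Omega',\qquad\Pi',\qquad F_i',\qquad G_i'
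\end{equation}
at the active node. From now on all quantities refer to $s_*$, and $\varrho=|s_*|^p$. By~\eqref{eq:Om}, $\sqrt{q(s_*)}\,\Omega\le v$. All leaves of one child will use the same strategy. The children of rank at most $h+g$ form the \emph{head}, and the others form the \emph{tail}.

\emph{Step 2: the head.} Call an index $i\le I$ \emph{live} if $\varrho\sqrt{q_1A_i}>v/B$. For other indices, $\varrho\sqrt{q_1'A_i'}$ is negligible.

If $i$ is live, then $\Pi\le v$ gives $Z\le B^2A_i$. From $z_1\le B^2A_i$ we get $q_{h+1}\le q_{2^i+1}/B$. In particular $2^i<h$, and so $i<I$. We may therefore also use $A_{i+1}\le B^2A_i$. Altogether,
\begin{equation}\label{eq:gap}
\max\{q_{h+1},\ q_{2^{i+1}+1}\}\le q_{2^i+1}/B\qquad\text{for live }i.
\end{equation}

If no index is live, the whole head uses strategy~2. Otherwise let $k$ be the least live index. Head children of rank at most $2^k$ use strategy~2, those of rank in $(2^k,2^{k+1}]$ use strategy~3, and the remaining head children use strategy~1.

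Put $\mu_2=W_2q_1$ and $\mu_3=W_3q_{2^k+1}$. At most $2^k$ children use strategy~2, each with new mass at most $\mu_2$. At most $2^k$ children use strategy~3, each with new mass at most $\mu_3$. By~\eqref{eq:gap}, every other child has new mass at most $\min\{\mu_2,\mu_3\}$, whatever the tail does. Hence $q_1'\le\max\{\mu_2,\mu_3\}$ and $q'_{2^k+1}\le\min\{\mu_2,\mu_3\}$. This gives $\varrho\sqrt{q_1'A_k'}\le\Xi v$.

Let $i>k$ be live. Every child of rank above $2^i$ uses strategy~1 or lies in the tail. By~\eqref{eq:gap}, its new mass is at most $W_1q_{2^i+1}$. So $q'_{2^i+1}\le W_1q_{2^i+1}$. Since $q_1'\le\max\{W_2,W_3\}q_1$, we again have $\varrho\sqrt{q_1'A_i'}\le\Xi v$.

The head children that use strategy~1 have total mass at most $(h+g)q_1/B\le\omega^\ell q_1$. So the new mass of the head is at most $2\max\{W_2,W_3\}q(s_*)$. By~\eqref{eq:Omp},
\[
\sqrt{q'(\text{head})}\,\Omega'\le\sqrt2\,\Xi v .
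\]
By Lemma~\ref{lem:three}, all bounds of this step have sums over $\by$ of the required size.

\emph{Step 3: reduction of the tail to one kind of term.} Let $t_1\ge t_2\ge\cdots$ be the new masses of the tail children. Then $q'_{h+g+i}\le t_i$. Put $\bar z_i=\Phi i^{1+\eta}t_i$ and
\[
\bar F_i=\psi\big(\varrho\bar z_i,\ \sqrt{it_iW_1}\,\Omega\big),\qquad
\bar G_i=\psi\big(\varrho\bar z_i,\ \varrho\sqrt{q_1'\bar z_i}\big).
\]
These dominate $F_i'$, $G_i'$ and the part of $\Pi'$ not treated in Step~2. Since $\sum_it_i\le(1+\ln K)\max_iit_i$, we also have $\sqrt{q'(\text{tail})}\,\Omega'\le\sqrt{1+\ln K}\max_i\bar F_i$. So all of~\eqref{eq:todo} is controlled once we bound $\max_i\max\{\bar F_i,\bar G_i\}$.

\emph{Case A: $\varrho q_1\le v/B$.} By~\eqref{eq:psi1}, $\bar G_i\le\max\{\varrho\bar z_i,e^{2\ell^2}\varrho q_1\}$. So $\bar G_i$ is negligible or at most $\bar F_i$. We need only bound $\bar F_i$. Set $\chi=1$ and take strategy~1 as the \emph{reference}.

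\emph{Case B: $\varrho q_1>v/B$.} Then $Z\le B^2q_1$, and~\eqref{eq:Z} gives $q(s_*)-q_1\le q_1/B^2$. The first child uses strategy~2, so $q_1'=W_2q_1$. Also $\sqrt{it_i}\,\Omega\le v/B$. By~\eqref{eq:psi1}, $\bar F_i$ is negligible or at most $\bar G_i$. We need only bound $\bar G_i$. Set $\chi=1+\eta$ and take strategy~2 as the reference.

The case does not depend on $\by$. Let $W_*$ be the likelihood of the reference. In both cases the quantity to be bounded is $\Psi(i,t_i,W_*)$, where
\[
\Psi(i,t,x)=\psi\big(\varrho\Phi\,i^{1+\eta}t,\ \varrho_1\sqrt{i^\chi tx}\big).
\]
Here $\varrho_1=\Omega$ in Case A and $\varrho_1=\varrho\sqrt{\Phi q_1}$ in Case B. For every $M\le K-h$, the value $\Psi(M,q_{h+M},1)$ is a term of $s_*$, so it is at most $v$.

\emph{Step 4: strategies for the tail.} Divide the tail into groups of ranks $(h+M,h+2M]$, with $M=g,2g,4g,\dots$. There are at most $J=2\ell^7$ groups. Fix a group, and let $\lambda$ be the maximizer in $\Psi(M,q_{h+M},1)$. Put
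\[
\tau=\lambda/2,\qquad\kappa=(1+\eta)(1-2\tau)+\chi\tau,\qquad\sigma=(1-\tau)/\kappa .
\]
The pair $(\tau,\kappa)$ is admissible in (P2), and $1/(2+2\eta)\le\sigma\le1$. For each $c'\in\mathcal C$, let $P_{c'}$ be given by (P2).

Consider independent random maps $\phi_1,\dots,\phi_\ell:\mathcal C\to\mathcal C$ with $\phi_k(c')\sim P_{c'}$. Each realization defines a strategy: at step $k$, send $\phi_k(c_k')$, where $c_k'$ is the current input of the reference. There are at most $|\mathcal C|^{|\mathcal C|\ell}\le g\omega^\ell$ realizations. The mean of the $\sigma$-th power of the likelihood is
\[
\Sigma(\by)=\prod_{k=1}^\ell\sum_cP_{c_k'}(c)W(y_k|c)^\sigma\in[\omega^\ell,1].
\]
Summing over $y_\ell,\dots,y_1$ in turn and using (P2), we get
\begin{equation}\label{eq:sum}
\sum_{\by}W_*^\tau\Sigma^\kappa\le\gamma^\ell .
\end{equation}
Assign these strategies to the group so that a realization of probability $\pi$ is used by at most $\lceil M\pi\rceil$ children. This is possible because the group has at most $M$ children. Each has mass at most $q_{h+M}$, so
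\begin{equation}\label{eq:spread}
\sum_{\text{group}}(\text{new mass})^\sigma\le q_{h+M}^\sigma(M\Sigma+g\omega^\ell)\le2M\Sigma\,q_{h+M}^\sigma .
\end{equation}

Now fix $\by$ and $i$. Some group contains at least $i/J$ of the $i$ tail children of largest new mass. For that group, $i\le JM$ and $t_i\le q_{h+M}$. By~\eqref{eq:spread}, also
\[
t_i\le\bar t\triangleq q_{h+M}\,(2JM\Sigma/i)^{1/\sigma}.
\]
If $i/M\le(\gamma/|\mathcal Y|)^{2\ell}$, then $\Psi(i,t_i,W_*)\le\sqrt{i/M}\,v$, which is negligible. Otherwise the logarithms of $i/M$, $\bar t/q_{h+M}$ and $W_*$ are all $O(\ell)$ in absolute value. Then~\eqref{eq:psi2} gives
\[
\Psi(i,t_i,W_*)\le\Psi(i,\bar t,W_*)\le O(1)\,v\Big(\frac iM\Big)^{\kappa}\Big(\frac{\bar t}{q_{h+M}}\Big)^{1-\tau}W_*^\tau=O(1)\,v\,(2J\Sigma)^\kappa W_*^\tau .
\]
The right side depends on $i$ only through the group. Summing over the groups and over $\by$, and using~\eqref{eq:sum}, we obtain $\sum_{\by}\max_i\Psi(i,t_i,W_*)\le\ell^{O(1)}\gamma^\ell v$.
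\end{proof}

\subsection*{4) The code}
\emph{Initial masses.} Since $K$ is odd, the centered intervals of lengths $1,K,\dots,K^T$ are nodes. Let $\mathcal R_0$ be the one of length $1$. For $1\le i\le T$, let $\mathcal R_i$ be the one of length $K^i$ with the one of length $K^{i-1}$ removed. Let $q^0$ spread the mass $K^{-2pi}$ uniformly over the leaves of $\mathcal R_i$, for $0\le i\le T$. Then $q^0(s_0)\le2$.

A centered node $s$ of length greater than $1$ has $q^0(s)-q^0_1=|s|^{-2p}$. Every other node has $|s|^pq^0(s)\le1$. By~\eqref{eq:Z} and~\eqref{eq:terms}, $V_g(q^0)\le K^{O(1)}$.

\emph{Transmission.} Use $T$ frames, so that $N=\ell T$ and $K^{O(1)}=e^{o(N)}$. Apply Lemma~\ref{lem:frame} to the current masses with $h=g,2g,\dots,Tg$ in turn. The encoder follows the strategy of the leaf that it wants to send. Both ends can compute the masses from the outputs.

The sum of $q(s_0)$ over all output histories stays equal to $q^0(s_0)$. Let $q$ now denote the final masses, and let $v$ be given by~\eqref{eq:v} with $h=(T+1)g$. The factor $e^{o(\ell)}\gamma^\ell$ is below $1$, and $K^{-p}\le\gamma^\ell$. Summing over all $\by\in\mathcal Y^N$ therefore gives
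\begin{equation}\label{eq:final}
\sum_{\by}v\le\big(e^{o(\ell)}\gamma^\ell\big)^TK^{O(1)}+2(T+1)K^{p(1-T)}\le e^{o(N)}\gamma^N .
\end{equation}

\emph{Zoom factor.} The decoder finds the active node $s_*=s_j$ of the final masses. For a leaf $m\notin\mathcal R_T$, let $d(m)$ be the length of the smallest node that contains both $m$ and $s_*$. For $m\in\mathcal R_T$, let $d(m)=K^T$. Put
\[
Q_0=q(s_0),\qquad Q_1=\sum_mq(m)d(m)^{2p}.
\]
By~\eqref{eq:mass}, $Q_0\le2q_1(s_i)$ for $i<j$, and $Q_0\le2Kq_1(s_*)$. With~\eqref{eq:Z} and $j\le2T$, this gives
\[
Q_0Q_1\le2\sum_{i<j}\Pi(s_i)^2+Q_0^2|s_*|^{2p}+Q_0\,q(\mathcal R_T)K^{2pT}
\le\big(4T+4K^2B^2\big)v^2+Q_0\,q(\mathcal R_T)K^{2pT}.
\]
If the central child of the root is a heaviest one, the last summand is at most $K\Pi(s_0)^2\le Kv^2$. Otherwise $Q_0\le2q(\mathcal R_T)$, and it is at most $2(K^{pT}q(\mathcal R_T))^2$. Moreover $\sum_{\by}K^{pT}q(\mathcal R_T)=K^{-pT}\le\gamma^N$. By~\eqref{eq:final}, $\sum_{\by}\sqrt{Q_0Q_1}\le e^{o(N)}\gamma^N$.

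Let $L$ be a power of two within a factor $2$ of $(Q_1/Q_0)^{1/(2p)}$. Then
\begin{equation}\label{eq:avg}
\varepsilon_N\triangleq\sum_mq^0(m)\,\E\Big[L^p+\frac{d(m)^{2p}}{L^p}\,\Big|\,m\text{ sent}\Big]=\sum_{\by}\Big(Q_0L^p+\frac{Q_1}{L^p}\Big)\le e^{o(N)}\gamma^N .
\end{equation}

\emph{From the average to every $\xi$.} The seed is a uniformly random automorphism $\Upsilon$ of the tree that fixes the node $\mathcal R_0$. These automorphisms preserve each $\mathcal R_i$ and act transitively on its leaves. The encoder takes the leaf containing $\xi$, or the nearest leaf if $\xi\notin s_0$, and sends its image $m$ under $\Upsilon$. The estimate $\hat\xi$ is the midpoint of $\Upsilon^{-1}(s_*)$.

Suppose that the leaf of $\xi$ lies in $\mathcal R_i$. Then $m$ is uniform on $\mathcal R_i$, and~\eqref{eq:avg} gives
\[
\E\big[L^p+d(m)^{2p}/L^p\big]\le K^{2pi}\varepsilon_N .
\]
If $\xi\in s_0$, then $|\xi-\hat\xi|\le d(m)$ and $K^i\le2K\max\{1,|\xi|\}$. If $\xi\notin s_0$, then $i=T$ and $|\xi-\hat\xi|\le2|\xi|=(2|\xi|/K^T)\,d(m)$, where $2|\xi|/K^T\ge1$. In both cases the left side of~\eqref{eq:code} is at most
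\[
(2K)^{2p}\varepsilon_N\big(1+|\xi|^{2p}\big)\le e^{o(N)}\gamma^N\big(1+|\xi|^{2p}\big).
\]
Since $\tilde\gamma>\gamma$, this proves~\eqref{eq:code} for all large $\ell$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.
\bibitem{Minero} P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, ``Data rate theorem for stabilization over time-varying feedback channels,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~2, 2009.
\bibitem{TSM} S. Tatikonda, A. Sahai, and S. Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.
\bibitem{Elia} N. Elia, ``When Bode meets Shannon: Control-oriented feedback communication schemes,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.
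\bibitem{SM} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.
\bibitem{Focus} A. Sahai, ``Why block length and delay behave differently if feedback is present,'' arXiv:cs/0610138.
\bibitem{Fortified} A. Sahai, ``Stabilization using both noisy and noiseless feedback,'' arXiv:cs/0610141.
\bibitem{Beat} A. Sahai, ``How to beat the sphere-packing bound with feedback,'' arXiv:cs/0610139.
\bibitem{Simsek} T. Simsek, R. Jain, and P. Varaiya, ``Scalar estimation and control with noisy binary observations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.
\bibitem{Lalitha} A. Lalitha, A. Khina, and T. Javidi, ``Causal posterior matching and its applications,'' arXiv:2012.03492.
\bibitem{Pinsker} M. S. Pinsker, ``The probability of error in block transmission in a memoryless Gaussian channel with feedback,'' \emph{Probl. Peredachi Inf.}, vol.~4, no.~4, 1968.
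\bibitem{Zig} K. Sh. Zigangirov, ``Upper bounds for the error probability for channels with feedback,'' \emph{Probl. Peredachi Inf.}, vol.~6, no.~2, 1970.
\bibitem{Recent} ``Fixed-length feedback reliability of finite discrete memoryless channels,'' arXiv:2612.28071, 2026.
\bibitem{Liu} W. Liu, G. Nair, Y. Li, D. Nesic, B. Vucetic, and H. V. Poor, ``On the latency, rate and reliability tradeoff in wireless networked control systems for IIoT,'' arXiv:2007.00256, 2020.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{BL} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~7, 2000.
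\bibitem{Arikan} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.
\bibitem{Amos} D. E. Amos, ``Computation of modified Bessel functions and their ratios,'' \emph{Math. Comp.}, vol.~28, 1974.
\bibitem{Red} B. Nazer, Y. Y. Shkel, and S. C. Draper, ``The AWGN red alert problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, 2013.
\bibitem{Horstein} M. Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, no.~3, 1963.
\end{thebibliography}
\end{document}
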